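# Matching the Best Linear Confidence Sets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence-set classifier must cover each of two classes with prescribed probability while being ambiguous as rarely as possible. Existing efficient methods estimate the class probability or control a surrogate of the ambiguity. We give a polynomial-time support vector method that matches the actual ambiguity of the best linear rule. The classes may be arbitrary light-tailed distributions on $\mathbb R^p$ with smooth two-dimensional projections, and the Bayes rule may be nonlinear. The only condition on the competing rule is one-dimensional: the ROC curve of its score must be curved at its two thresholds. Once the sample size $n$ exceeds a fixed power of $p$, the excess ambiguity is $O(\sqrt{\log n/n})$. The proof rests on a dichotomy. Either a halfspace is beaten by a constant by a simple nonlinear set, or the 0–1 risk has a single well-conditioned basin around it. Statistical query lower bounds show that the curvature condition is needed, that the learner must be allowed nonlinear output, and that estimating the class probability remains hard.

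*Keywords:* Classification with confidence, Support vector machine, Agnostic learning, Statistical queries

## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^p\times\{-1,1\}$. In the framework of Lei (2014), a classifier reports $\{-1\}$, $\{1\}$ or $\{-1,1\}$. It may miss class $j$ with probability at most $\alpha_j$, and subject to this it should report both labels as rarely as possible. The Bayes rule thresholds $\eta(x)=P(Y=1\mid X=x)$ at two levels.

Since $\eta$ is hard to estimate in high dimension, Wang and Qiao (2018) proposed to learn the two boundaries directly with a support vector machine (SVM). Their Fisher consistency theorem concerns exact coverage constraints and unrestricted functions. Their finite-sample bound concerns hinge risk under hinge constraints. This leaves the motivating question open: can an efficient method attain the *actual* ambiguity of the best linear rule, without a model for $\eta$?

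We answer this question positively for smooth distributions and nondegenerate thresholds. To reach accuracy $\delta$ it suffices to have, up to logarithms,
$$n\asymp p^{C}+\delta^{-2}$$
observations and time polynomial in $n$. The exponent $C$ does not depend on $\delta$. We do not assume that the classes are unimodal, that the Bayes rule is linear, or that the best linear rule is unique.

The method first fits an SVM over polynomials of constant degree. If this fit beats a given halfspace, nothing more is needed. If it does not, we prove two things. First, deleting the support vectors leaves a nearly separable sample, so a linear SVM on the remainder lands near that halfspace. Second, the 0–1 risk has no harmful stationary point there, so local descent reaches any desired accuracy.

Several lines of work are related. Empirical 0–1 minimization gives guarantees of our form, but no efficient algorithm. See Scott and Nowak (2005) for Neyman–Pearson classification and Kalan, Deng and Hamidi (2026) for confidence sets. The convex methods in the latter paper and in Rigollet and Tong (2011) control surrogate risks.

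In agnostic learning, polynomial regression comes within $\delta$ of the best halfspace, with an exponent of $p$ that diverges as $\delta\to0$ (Kalai et al., 2008; Klivans and Meka, 2013; Chandrasekaran et al., 2024). Algorithms with a fixed exponent either lose a multiplicative factor (Awasthi et al., 2017; Daniely, 2015; Zheng, 2026) or require a linear Bayes rule (Diakonikolas et al., 2021a). Daniely's is the closest to ours, since it also combines polynomial regression with localization.

We borrow several tools. Our first step follows Kalai et al. (2008), and its duality with moment matching is used by Diakonikolas et al. (2021b). Deleting training points before refitting an SVM is a known heuristic (Bakır et al., 2004). The local step is a form of smoothed maximum score (Horowitz, 1992). The lower bounds use the hidden-direction method of Diakonikolas, Kane and Stewart (2017).

Section 2 states the assumptions and Section 3 describes the method. Section 4 contains the theorems, and Section 5 the computational details. All proofs are in the Supplementary Material.

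## 2 Background and notations

Let $p\ge2$. Let $P_j$ be the law of $X$ given $Y=j$, and let $\pi_j$ be the class proportions, taken as known. A *rule* $\phi$ assigns to each $x$ a nonempty subset of $\{-1,1\}$, possibly at random. Its non-coverage rates and ambiguity are
$$N_j(\phi)=P_j\{j\notin\phi(X)\},\qquad R(\phi)=\sum_j\pi_jP_j\{\phi(X)=\{-1,1\}\}.$$
A *linear rule* has a unit vector $w$ and thresholds $b_1\le b_2$. It reports $\{1\}$ if $w^Tx>b_2$, reports $\{-1\}$ if $w^Tx\le b_1$, and reports both labels otherwise.

**Assumption 1.** There is $B\ge1$ such that, for both classes and all orthonormal $w,u$, the pair $(w^TX,u^TX)$ has a $C^2$ density. At each $z\in\mathbb R^2$, this density and its partial derivatives of order at most two are bounded in absolute value by $Be^{-\|z\|/B}$.

We say that *the envelope is Gaussian* if they are also bounded by $Be^{-\|z\|^2/B}$.

Assumption 1 holds when $X=X_0+N(0,\sigma^2I)$, the noise is independent of $(X_0,Y)$, and the unit projections of $X_0$ are uniformly sub-exponential in each class. This follows by differentiating the convolution, and $B$ does not depend on $p$. The law of $(X_0,Y)$ is otherwise arbitrary.

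Let $H=\{w^Tx>b\}$ with $\|w\|=1$, and let $q_j$ be the density of $w^TX$ under $P_j$. For $\lambda\in(0,1]$, call $H$ **$\lambda$-regular** if
$$|q_1'(b)q_{-1}(b)-q_{-1}'(b)q_1(b)|\ge\lambda. \tag{1}$$
Up to normalization, the left side is the curvature of the ROC curve of $w^TX$ at $b$. Equivalently, it measures the slope of $s\mapsto P(Y=1\mid w^TX=s)$ there.

A linear rule is $\lambda$-regular if (1) holds at both thresholds. Our benchmark is
$$R^*(\lambda,\delta)=\inf\{R(\phi):\phi\text{ is a $\lambda$-regular linear rule},\ N_j(\phi)\le\alpha_j-\delta,\ j=\pm1\},$$
with $\inf\emptyset=1$. The slack $\delta$ is the usual allowance for sampling error in the constraints.

For $t\in[0,1]$ and $A\subseteq\mathbb R^p$, define the weighted error
$$L_t(A)=tP_{-1}(A)+(1-t)P_1(A^c).$$
For $\theta=(w,b)$ write $\ell_\theta(x)=w^Tx-b$ and $F_t(\theta)=L_t(\{\ell_\theta>0\})$. A set is *simple* if it is a Boolean combination of at most five halfspaces whose normals lie in a common plane.

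## 3 Learning confidence sets by deleting support vectors

We use a training set and an independent tuning set, each with $n$ observations per class. Steps 1–3 are run for every $t$ in a uniform grid of $[0,1]$ with $\lceil\sqrt n\rceil+1$ points. A training point has weight $\omega_i=(1-t)/n$ if $y_i=1$, and $\omega_i=t/n$ otherwise.

**Step 1 (polynomial SVM).** Over polynomials $f$ of degree at most $k$, solve
$$V=\min_f\sum_i\omega_i(1-y_if(x_i))_+. \tag{2}$$
Let $A_t=\{f>\tau\}$, where $\tau$ minimizes the weighted training error. Let $a_i\in[0,\omega_i]$ be optimal dual variables, as in (5) below.

**Step 2 (linear SVM on the remainder).** Find $\theta$ minimizing
$$\sum_i(\omega_i-a_i)(1-y_i\ell_\theta(x_i))_+. \tag{3}$$
Each support vector is thus deleted to the extent of its dual weight.

**Step 3 (local descent).** Put $h=n^{-1/6}$. Rescale $\theta$ so that $\|w\|=1$, and compute
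$$\Gamma(\theta)=-\frac1{2h}\sum_i\omega_iy_i\,(x_i,-1)\,\mathbf 1\{|\ell_\theta(x_i)|\le h\}.$$
This is the gradient of a clipped hinge loss, the type of loss that the adaptive weights of Wang and Qiao are designed to produce.

Stop if $\|\Gamma(\theta)\|\le4n^{-1/4}$. Otherwise replace $\theta$ by $\theta-\gamma\Gamma(\theta)$, rescale, and repeat. Also stop if $w=0$ or after $n$ updates. Let $H_t=\{\ell_\theta>0\}$.

**Step 4 (calibration).** Let $\mathcal A$ be the list of all sets $A_t$ and $H_t$. Consider the randomized rules that depend on $x$ only through its membership in some four sets of $\mathcal A$. Among those with tuning non-coverage at most $\alpha_j-\delta/3$ for both classes, return a rule $\hat\phi$ of smallest tuning ambiguity.

## 4 Theoretical Properties

### 4.1 A dichotomy for the population risk

Condition (1) only describes what happens when a boundary is translated. The first theorem shows that it also controls every rotation, unless the halfspace is easy to beat.

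**Theorem 1.** Under Assumption 1 there are $\epsilon_0,C>0$, depending only on $B$ and $\lambda$, with the following property. For every $t\in[0,1]$ and every $\lambda$-regular halfspace $H$, at least one of these statements holds.

(i) Some simple set $T$ has $L_t(T)\le L_t(H)-\epsilon_0$.

(ii) Every $\theta=(w,b)$ with $F_t(\theta)\le L_t(H)+\epsilon_0$ has $w\ne0$. After rescaling to $\|w\|=1$, it satisfies $|b|\le C$ and
$$F_t(\theta)-L_t(H)\le C\|\nabla F_t(\theta)\|^2. \tag{4}$$

Both $1/\epsilon_0$ and $C$ are bounded by a polynomial in $B/\lambda$.

Optimal halfspaces whose boundaries pass through the data are regular for most values of $t$.

**Proposition 1.** Under Assumption 1, fix $m>0$. Consider the $t\in(0,1)$ for which some $L_t$-optimal halfspace has $q_1(b)+q_{-1}(b)\ge m$ but is not $\lambda$-regular. This set has outer measure at most $2\lambda/m^3$.

The proposition concerns costs rather than coverage levels. A straight piece of an ROC curve corresponds to one cost but to an interval of levels.

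### 4.2 Finite-sample properties

**Theorem 2.** Under Assumption 1 there are a degree $k$, a step size $\gamma$ and a constant $K$, depending only on $B$ and $\lambda$, such that the following holds. Let $\zeta\in(0,1/2)$ and
$$n\ge K\{p+\log(1/\zeta)\}^{40k}.$$
With probability at least $1-\zeta$, simultaneously for all $t\in[0,1]$ and all $\lambda$-regular halfspaces $H$,
$$\min_{A\in\mathcal A}L_t(A)\le L_t(H)+Kn^{-1/2}.$$
If the envelope is Gaussian, $k$ is bounded by a polynomial in $B/\lambda$.

At $t=\pi_{-1}$, this is a guarantee for the ordinary misclassification rate. Using all values of $t$ gives the main result.

**Theorem 3.** In the setting of Theorem 2, put $\delta=K'\sqrt{\log(n/\zeta)/n}$ for a sufficiently large $K'=K'(B,\lambda)$, and suppose $\delta<\alpha_j<1$ for both classes. The method runs in time polynomial in $n$. With probability at least $1-2\zeta$,
$$N_j(\hat\phi)\le\alpha_j\quad(j=\pm1),\qquad R(\hat\phi)\le R^*(\lambda,\delta)+\delta .$$

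The dimension enters only through the minimum sample size. The coverage guarantee does not use Assumption 1 or regularity.

### 4.3 Lower bounds

A statistical query (SQ) algorithm submits functions $g(x,y)\in[-1,1]$ and receives $Eg(X,Y)$ up to an adversarial error called the tolerance (Kearns, 1998). Tolerance $\tau$ corresponds to a sample size of about $\tau^{-2}$.

**Theorem 4.** Let $\alpha_j=0.05$ and $\pi_j=1/2$. There are absolute constants $B,\lambda_0$ such that the following holds for every large integer $m$, with $\delta=m^{-7}$ and $p\ge p_0(m)$.

For each task below there is a family of distributions satisfying Assumption 1 with Gaussian envelope. No SQ algorithm with at most $e^{\sqrt p/6}$ queries of tolerance $2p^{-m/8}$ solves the task with probability $2/3$ on every member of that family.

(a) Return any rule with $N_j\le\alpha_j$ and $R\le R^*(\lambda,\delta)+\delta$, where $\lambda=\delta$.

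(b) Return a *linear* rule with $N_j\le\alpha_j$ and $R\le R^*(\lambda_0,\delta)+\delta$.

(c) Return $\hat\eta$ with $E|\hat\eta(X)-\eta(X)|\le\delta$. In this family every optimal linear rule is $\lambda_0$-regular.

By (a), an SQ algorithm needs an exponent of order at least $\lambda^{-1/7}$. This matches the polynomial dependence on $1/\lambda$ in Theorem 2, apart from the power. By (b) and (c), finding the best linear rule and estimating $\eta$ both have SQ complexity $p^{\Omega(\delta^{-1/7})}$, even when $B$ and $\lambda$ are fixed. Theorem 3 matches the performance of that rule with a fixed exponent.

## 5 Algorithms

Problems (2) and (3) are linear programs. They have $O(n)$ variables and constraints, because there are at most $(p+1)^k\le n$ monomials. The dual of (2) is
$$V=\max\Big\{\sum_ia_i:\ 0\le a_i\le\omega_i,\ \ \sum_ia_iy_ig(x_i)=0\text{ whenever }\deg g\le k\Big\}. \tag{5}$$
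The threshold in Step 1 is found by sorting. Each update in Step 3 takes $O(np)$ operations.

In Step 4 there are $O(n^2)$ choices of four sets, and each choice gives at most 16 cells. The probabilities of the three answers on each cell are found by a linear program with at most 48 variables. The total time is therefore polynomial in $n$.

## 6 Conclusion and future works

For smooth data and nondegenerate thresholds, the ambiguity of the best linear rule can be attained in polynomial time without modelling $\eta$. The result is theoretical: the exponent is large, and we report no experiments.

The method extends to the multi-class objective of Sadinle, Lei and Wasserman (2019), in which empty predictions are allowed. Assumption 1 is preserved by mixtures, so Theorem 2 applies to each class against the marginal law of $X$. The first step in the proof of Theorem 3 then matches both the coverage and the marginal mass of any regular halfspace for that class.

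It remains open to find the best exponent as a function of $\lambda$, and to compete with polynomial boundaries.

## Supplementary Material: Proofs

In the proofs of Theorems 1 and 2, $c$ and $C$ denote positive constants such that $1/c$ and $C$ are bounded by polynomials in $B/\lambda$. They do not depend on the small parameters $\kappa$ and $\epsilon$ chosen below. Constants written $K$ may depend arbitrarily on $B$ and $\lambda$. We fix $t$ and omit it from the notation.

### Preliminaries

Let $\rho=(1-t)P_1-tP_{-1}$, so that $L(A)=1-t-\rho(A)$. Given $H=\{w^Tx>b\}$ with $\|w\|=1$ and a unit vector $u\perp w$, use the coordinates
$$s=w^Tx-b,\qquad v=u^Tx.$$
Write $\rho(s,v)$ for the projected signed density. It and its derivatives of order at most two are bounded by $Be^{-\|(s+b,v)\|/B}\le Be^{-|v|/B}$.

For $g(v)=g_1v+g_0$, put $|g|^2=g_1^2+g_0^2$ and
$$\psi_g(\tau)=L(\{s>\tau g(v)\})-L(H)=\int\!\!\int_0^{\tau g(v)}\rho(s,v)\,ds\,dv .$$
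Let $Q(g)=\int g(v)^2\partial_s\rho(0,v)\,dv$. Differentiating gives, for $\tau\in[0,1]$,
$$\psi_g'(0)=\int g(v)\rho(0,v)\,dv,\qquad|\psi_g''(\tau)|\le C|g|^2,\qquad|\psi_g''(\tau)-Q(g)|\le C|g|^3. \tag{6}$$

**Lemma 1.** Let $\theta=(w,b)$ with $\|w\|=1$ and $|b|\le C$. Then $F$ is differentiable at $\theta$, with $\|\nabla F(\theta)\|\le C$ and $\|E\Gamma(\theta)-\nabla F(\theta)\|\le Ch^2$. Moreover, for $\|\theta'\|\le1/2$,
$$|F(\theta+\theta')-F(\theta)-\nabla F(\theta)^T\theta'|\le C\|\theta'\|^2.$$

*Proof.* Choose $u$ so that $\ell_{\theta'}=\beta s+g(v)$. Then $|\beta|\le\|\theta'\|$ and $|g|\le C\|\theta'\|$. The function
$$J(s)=\int(\beta s+g(v))\rho(s,v)\,dv$$
satisfies $|J|,|J''|\le C\|\theta'\|$ on $[-1,1]$, and
$$E\Gamma(\theta)^T\theta'=-\frac1{2h}\int_{-h}^hJ(s)\,ds=-J(0)+O(h^2\|\theta'\|).$$
Letting $h\to0$ shows that $-J(0)$ is linear in $\theta'$. Finally, $\{\ell_{\theta+\theta'}>0\}=\{s>-g(v)/(1+\beta)\}$. So (6) gives $F(\theta+\theta')-F(\theta)=-J(0)+O(\|\theta'\|^2)$. ∎

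### Proof of Theorem 1

Let $H=\{w_*^Tx>b_*\}$. The densities $q_j$ and their derivatives decay exponentially, so (1) implies $|b_*|\le C$. We will choose a small $\kappa$ and set $\epsilon_0=\kappa^3/(32B^2)$. Suppose that (i) fails. All estimates below hold uniformly in the unit vector $u\perp w_*$.

*Step 1: the projected density has almost the right sign.* We claim that
$$\rho(s,v)\ge-\kappa\quad(s\ge0),\qquad\rho(s,v)\le\kappa\quad(s\le0). \tag{7}$$
Suppose $\rho(s_0,v_0)<-\kappa$ with $s_0\ge0$. Then $\rho<-\kappa/2$ on the square of side $\kappa/(4B)$ with lower left corner $(s_0,v_0)$. Removing this square from $H$ gives a simple set and lowers $L$ by at least $\epsilon_0$, a contradiction. The second inequality follows by adding a square instead.

In particular $|\rho(0,v)|\le\kappa$. Taylor's formula between $s=0$ and $s=\sqrt\kappa$ then gives $\partial_s\rho(0,v)\ge-C\sqrt\kappa$. Combine these bounds with the envelope, using $\min(x,y)\le\sqrt{xy}$. Writing $x_-=\max(-x,0)$, we obtain
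$$\int(1+v^2)|\rho(0,v)|\,dv\le C\kappa^{1/2},\qquad\int(1+v^2)\{\partial_s\rho(0,v)\}_-\,dv\le C\kappa^{1/4}, \tag{8}$$
$$\iint\{\operatorname{sign}(s)\rho(s,v)\}_-\,ds\,dv\le C\kappa^{1/2}. \tag{9}$$

*Step 2: curvature under translation.* Put $q=q_1+q_{-1}$ and $\bar\rho=q_1-tq$. Then
$$\bar\rho'q-\bar\rho q'=q_1'q_{-1}-q_{-1}'q_1. \tag{10}$$
We have $q,|q'|\le C$, and (8) gives $|\bar\rho(b_*)|\le C\sqrt\kappa$. For small $\kappa$, regularity therefore implies $|\bar\rho'(b_*)|\ge c$. But (8) also gives $\bar\rho'(b_*)\ge-C\kappa^{1/4}$. Hence
$$\int\partial_s\rho(0,v)\,dv=\bar\rho'(b_*)\ge c .$$

*Step 3: curvature in every direction.* For $|g|=1$ and $r\le1/4$,
$$\int_{\{v:\,|g(v)|\le r\}}Be^{-|v|/B}\,dv\le Cr .$$
Indeed, if $|g_1|\ge1/2$, the domain has length at most $4r$. Otherwise it is empty, or it has length $2r/|g_1|$ and lies in $\{|v|\ge1/(2|g_1|)\}$.

Together with Step 2 and (8), this gives
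$$Q(g)\ge r^2(c-Cr)-C\kappa^{1/4}.$$
Choose $r$ small, and then $\kappa$ small. By homogeneity, $Q(g)\ge2c_0|g|^2$ for all $g$, where $c_0>0$ does not depend on $\kappa$. By (6) there is $r_0\in(0,1]$, also independent of $\kappa$, such that
$$\psi_g''(\tau)\ge c_0|g|^2\qquad(|g|\le r_0,\ 0\le\tau\le1). \tag{11}$$

*Step 4: every competitive halfspace is close to $H$.* Let $H'=\{\ell_\theta>0\}$ satisfy $L(H')\le L(H)+\epsilon_0$. If $\ell_\theta\equiv0$, replace it by the constant $-1$. Choose $u$ so that $\ell_\theta=\beta s-\tilde g(v)$. We claim that $\beta>0$ and $|\tilde g|\le r_0\beta$.

Suppose not. Then there is $g$ with $|g|=r_0$ such that, up to null sets,
$$H\triangle\{s>g(v)\}\subseteq H\triangle H'.$$
If $\tilde g\ne0$, continuity shows that some convex combination of $s$ and $\ell_\theta$ is a positive multiple of $s-g(v)$ with $|g|=r_0$. This combination has the common sign of $s$ and $\ell_\theta$ wherever their signs agree, which gives the inclusion. If $\tilde g=0$, then $\beta<0$ and any $g$ works.

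By (9), (11), (6) and (8),
$$L(H')-L(H)=\iint_{H\triangle H'}\operatorname{sign}(s)\rho\ \ge\ \psi_g(1)-C\sqrt\kappa\ \ge\ \tfrac12c_0r_0^2-C\sqrt\kappa .$$
For small $\kappa$ this exceeds $\epsilon_0$, which proves the claim.

*Step 5: the gradient inequality.* After rescaling, $\ell_\theta=\beta(s-g(v))$ with $|g|\le r_0$ and $0<\beta\le1$. In particular $|b|\le C$.

The parameter vector of $\beta(s-\tau g(v))$ has $\tau$-derivative of norm at most $|g|$. Thus $\psi_g'(1)\le\|\nabla F(\theta)\|\,|g|$. Since $\psi_g(0)=0$, inequality (11) yields
$$F(\theta)-L(H)=\psi_g(1)\le\psi_g'(1)-\tfrac12c_0|g|^2\le\frac{\|\nabla F(\theta)\|^2}{2c_0}.$$
Every restriction on $\kappa$ was polynomial in $\lambda/B$. ∎

### Proof of Proposition 1

Let $W(t)$ be the infimum of $L_t$ over halfspaces. It is concave and 1-Lipschitz. So it has a second-order expansion almost everywhere, and $\int_0^1(-W'')\le2$.

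Take such a point $t$, with an optimal halfspace as in the statement. Optimality gives $\bar\rho(b)=0$, so (10) gives $\bar\rho'(b)\le\lambda/q(b)$. For fixed $M$, as $\tau\to0$,
$$W(t+\tau)\le L_{t+\tau}(\{w^Tx>b+M\tau\})=W(t)+d\tau+\{\tfrac12M^2\bar\rho'(b)-Mq(b)\}\tau^2+o(\tau^2)$$
for some $d$. Since $\tau$ may have either sign, $d=W'(t)$. Taking $M=q(b)^2/\lambda$ gives $-W''(t)\ge m^3/\lambda$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 2

Let $\epsilon>0$ be a small constant, fixed below. Let $\chi_T$ equal $1$ on $T$ and $-1$ elsewhere, and write $E_j$ for expectation under $P_j$.

**Lemma 2.** There are $k\ge2$ and $K$, depending only on $B$ and $\epsilon$, such that every simple $T$ has a polynomial $g_T$ of degree at most $k$ with
$$E_j|\chi_T-g_T|\le\epsilon\quad(j=\pm1),\qquad|g_T(x)|\le K(1+\|x\|)^k.$$
For a Gaussian envelope, $k$ is polynomial in $B/\epsilon$.

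*Proof.* Every planar projection of $P_j$ is dominated by the fixed measure $\nu(dz)=Be^{-\|z\|/B}dz$. The indicators of planar simple sets form a totally bounded family in $L^1(\nu)$, because those of half-planes do. Polynomials are dense in $L^1(\nu)$, because $\nu$ has an exponential moment. So a finite list of bivariate polynomials approximates the whole family. Composing with the projection gives $g_T$.

For a Gaussian envelope, take $\nu(dz)=Be^{-\|z\|^2/B}dz$. Replace $\chi_T$ by a $1/r$-Lipschitz function with values in $[-1,1]$ that differs from it only within distance $r$ of five lines. This costs $Cr$. The Hermite expansion bounds the further cost of truncating at degree $k$ by $C/(r\sqrt k)$. Take $r=c\epsilon$. ∎

*A uniform law.* Let $\mathcal F$ consist of the functions $f$ with $|f(x)|\le K(1+\|x\|)^k$ that are piecewise polynomial of degree at most $k$, with pieces cut out by at most seven polynomial inequalities of that degree. Put $\Lambda=p+\log(n/\zeta)$, and let $\hat E_j$ denote training averages. With probability at least $1-\zeta$,
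$$\sup_{f\in\mathcal F}|\hat E_jf-E_jf|\le K\Lambda^{3k}n^{-1/2}\qquad(j=\pm1). \tag{12}$$

To see this, note that the coordinate tail bounds give $P_j(\|X\|>K\Lambda^2)\le\zeta/(4n)$. So with probability $1-\zeta/2$, clipping $f$ at a level $K\Lambda^{2k}$ changes no sample value. By Cauchy–Schwarz, it changes $E_jf$ by at most $Kp^{k/2}n^{-1/2}$.

The level sets of the clipped functions are Boolean combinations of boundedly many polynomial inequalities. They have VC dimension $d=O((p+1)^k)$. With probability $1-\zeta/2$, the Vapnik–Chervonenkis inequality bounds their deviations by $O(\sqrt{(d\log n+\log(1/\zeta))/n})$. Integrating over levels gives (12).

From now on assume (12). This event does not depend on $t$ or $H$. The sample size condition makes its right side at most $\epsilon$. Applying it to the functions $\ell_{\theta'}\mathbf 1\{|\ell_\theta|\le h\}$ with $\|\theta'\|=1$, and using Lemma 1, we also get
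$$\|\Gamma(\theta)-\nabla F(\theta)\|\le K\Lambda^{3k}n^{-1/3}\le n^{-1/4}\qquad(\|w\|=1,\ |b|\le C). \tag{13}$$

*The polynomial SVM.* Let $t$ be a grid point. Write $\hat L(T)$ for the training error with weights $\omega_i$. Write $\hat L^{\rm res}(T)\ge0$ for the error with weights $\omega_i-a_i$.

For simple $T$, the dual (5) gives
$$\sum_ia_i\mathbf 1\{\chi_T(x_i)\ne y_i\}=\frac V2-\frac12\sum_ia_iy_i\{\chi_T(x_i)-g_T(x_i)\}.$$
Since $a_i\le\omega_i$, Lemma 2 and (12) imply
$$|\hat L(T)-V/2-\hat L^{\rm res}(T)|\le\epsilon. \tag{14}$$
In words, every simple set misclassifies about half of the deleted weight.

A threshold drawn uniformly from $(-1,1)$ misclassifies point $i$ with probability at most $(1-y_if(x_i))_+/2$. Hence $\hat L(A_t)\le V/2$. By (12) and (14),
$$L(A_t)\le L(T)-\hat L^{\rm res}(T)+3\epsilon\qquad\text{for all simple }T. \tag{15}$$

Let $H=\{\ell_*>0\}$ be $\lambda$-regular, with $\ell_*(x)=w_*^Tx-b_*$ and $\|w_*\|=1$. If $L(A_t)\le L(H)$, we are done. Otherwise (15) has two consequences:

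- $\hat L^{\rm res}(H)\le3\epsilon$.
- Every simple $T$ has $L(T)>L(H)-3\epsilon$. So alternative (ii) of Theorem 1 holds, provided $3\epsilon\le\epsilon_0$.

*The linear SVM.* Evaluate (3) at $\ell_*/r$. Correctly classified points contribute only if $|\ell_*|\le r$, and in total at most $Cr+\epsilon$. By (12), $\sum_i\omega_i\ell_*(x_i)^2\le C$. So by Cauchy–Schwarz, misclassified points contribute at most $3\epsilon+C\sqrt\epsilon/r$.

With $r=\epsilon^{1/4}$, the minimum of (3) is at most $C\epsilon^{1/4}$. The hinge loss dominates the error, so the solution $\theta_0$ has $\hat L^{\rm res}(\{\ell_{\theta_0}>0\})\le C\epsilon^{1/4}$. Apply (14) and (12) to this set and to $H$. The result is
$$F(\theta_0)\le L(H)+C\epsilon^{1/4}.$$
Now fix $\epsilon=c\epsilon_0^4$, so that the last term is at most $\epsilon_0$ and $3\epsilon\le\epsilon_0$. This also fixes $k$.

*Local descent.* Put $e=n^{-1/4}$. Suppose an iterate satisfies $F(\theta)\le L(H)+\epsilon_0$. By (ii), Lemma 1 and (13) apply to it. If $\|\Gamma\|>4e$ and $\gamma$ is a sufficiently small constant, then
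$$F(\theta-\gamma\Gamma)\le F(\theta)-\gamma\|\Gamma\|(\|\Gamma\|-e)+C\gamma^2\|\Gamma\|^2\le F(\theta)-8\gamma e^2 .$$
Rescaling does not change $F$. So all iterates stay in this sublevel set, and there are at most $\sqrt n/(8\gamma)<n$ updates. At termination $\|\nabla F\|\le5e$, and (4) gives $L(H_t)\le L(H)+Cn^{-1/2}$.

Finally, $L_t(A)$ is 1-Lipschitz in $t$. This extends the bound from the grid to $[0,1]$. ∎

### Proof of Theorem 3

Assume the conclusion of Theorem 2, and put $\delta_1=Kn^{-1/2}\le\delta/3$. Let $\phi^*$ be any rule admitted in the definition of $R^*(\lambda,\delta)$. Let $H^1\supseteq H^2$ be its halfspaces, where $H^i=\{w^Tx>b_i\}$.

*Matching each boundary.* Let $\mathcal K$ be the convex hull of the points $(P_{-1}(A),P_1(A^c))$ for $A\in\mathcal A$. The point
$$(P_{-1}(H^i)+\delta_1,\ 1-P_1(H^i)+\delta_1)$$
lies in $\mathcal K+\mathbb R_+^2$. Otherwise a functional $(t,1-t)$ would separate it from this set, contradicting Theorem 2.

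It is therefore dominated by a boundary point of the polygon $\mathcal K$. So there is a convex combination $\varphi_i$ of two indicators from $\mathcal A$ with
$$E_{-1}\varphi_i\le P_{-1}(H^i)+\delta_1,\qquad E_1\varphi_i\ge P_1(H^i)-\delta_1. \tag{16}$$

*Making the tests nested.* The four sets involved generate at most 16 cells. Order the cells by decreasing likelihood ratio $P_1/P_{-1}$ and fill them continuously. This gives an increasing chain of tests from $0$ to $1$. By the Neyman–Pearson lemma, we may replace $\varphi_1$ and $\varphi_2$ by members of the chain while keeping (16).

Decrease $\varphi_1$ along the chain until $E_1\varphi_1=P_1(H^1)-\delta_1$. Increase $\varphi_2$ until $E_{-1}\varphi_2=P_{-1}(H^2)+\delta_1$. The inequalities (16) persist.

If $\varphi_1\le\varphi_2$, report $\{1\}$ with probability $\varphi_1$ and $\{-1\}$ otherwise. This rule has no ambiguity.

If $\varphi_2\le\varphi_1$, report $\{1\}$ with probability $\varphi_2$, report $\{-1\}$ with probability $1-\varphi_1$, and report both labels otherwise. By (16) and the two equalities,
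$$E_j(\varphi_1-\varphi_2)\le P_j(H^1)-P_j(H^2)\qquad(j=\pm1).$$

In both cases we obtain a rule considered in Step 4 with $R\le R(\phi^*)$ and $N_j\le\alpha_j-2\delta/3$.

*Tuning.* Over all choices of four sets there are $O(n^2)$ unions of cells. By Hoeffding's inequality, with probability $1-\zeta$ all their class probabilities are estimated within $\delta/3$. By convexity, the same holds for $N_j$ and $R$ of every rule in Step 4.

The rule constructed above is then feasible. Hence $N_j(\hat\phi)\le\alpha_j$ and $R(\hat\phi)\le R(\phi^*)+2\delta/3$. Take the infimum over $\phi^*$. If there is no admissible $\phi^*$, the rule that always reports both labels is still feasible, and the ambiguity bound is trivial. ∎

### Proof of Theorem 4

Write $\Phi$ for the standard normal distribution function. Let $\alpha=0.05$ and $z=\Phi^{-1}(1-\alpha)$. In this proof $c$ and $C$ are absolute constants.

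*A perturbation with vanishing moments.* Let $G$ be the $(m-1)$st derivative of $(1-x^2)_+^{m+3}$, scaled so that $\max|G|=G(x_0)=1$. Then $G$ is $C^3$, and $\int x^iG'(x)\,dx=0$ for $0\le i<m$.

On $[-1,1]$, $G$ is a polynomial of degree $m+7$. Markov's polynomial inequality gives $|G^{(i)}|\le(m+7)^{2i}$ for $i\le3$. Leibniz's rule gives
$$(1-x^2)G''+6xG'+m(m+7)G=0 .$$
Since $G'(x_0)=0$, it follows that $|G''(x_0)|\ge m^2$.

Put $\sigma=2$ in (b) and $\sigma=1$ otherwise. Let $b_1=\sigma\Phi^{-1}(\alpha-\delta)$ and $b_2=z$, so that $b_2-b_1>2$. For a large absolute constant $M$, define
$$\Psi(s)=\delta\{M\,G(x_0+s-b_1)+G(x_0+s-b_2)\},\qquad D=\Psi'/\Phi'.$$
Then $\Psi(b_1)=M\delta$, $\Psi(b_2)=\delta$ and $\|D\|_{C^2}=O(M/m)$. For large $m$ this norm is at most $1/2$.

For a unit vector $u$, let $P_{-1}^u$ have density $1+D_u$ with respect to $N(0,I)$, where $D_u(x)=D(u^Tx)$. Take $P_1=N(0,\sigma^2I)$ in (a) and (b), and $P_1=N(e_1,I)$ in (c).

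A planar projection of $P_{-1}^u$ has density equal to the standard normal density times $1+E\,D(\bar u^T\cdot+\xi)$. Here $\bar u$ is the projection of $u$ and $\xi\sim N(0,1-\|\bar u\|^2)$. So Assumption 1 holds with a Gaussian envelope and an absolute $B$. We call the model with $D=0$ the null.

*Queries do not reveal $u$.* Take inner products in $L^2(N(0,I))$. The Hermite expansion of $D$ starts at degree $m$, so $|\langle D_u,D_{u'}\rangle|\le|u^Tu'|^m$. For independent uniform $u,u'$,
$$P(|u^Tu'|>p^{-1/4})\le2e^{-\sqrt p/2}.$$
Fix $g$ with $|g|\le1$, and put $\tau=2p^{-m/8}$. If $S=\{u:\langle g,D_u\rangle>\tau\}$ has measure $\mu$, then
$$\mu^2\tau^2\le\Big\|\int_SD_u\,du\Big\|^2\le\mu^2p^{-m/4}+2e^{-\sqrt p/2}.$$
Hence $\mu\le p^{m/8}e^{-\sqrt p/4}$. The same bound holds for $-g$.

Fix the algorithm's random seed and answer its queries with null expectations. For all but an $o(1)$ fraction of $u$ as $p\to\infty$, these answers are valid, and the output does not depend on $u$. If the output is a rule, we may also assume that its non-coverage rates and ambiguity differ from their null values by at most $\tau\le\delta$. It remains to show that such an output fails for almost all $u$.

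*Parts (a) and (b).* Let $R_0$ be the null ambiguity of a linear rule with thresholds $-\sigma z$ and $z$. It does not depend on the direction.

An output with $N_j\le\alpha$ has null non-coverage at most $\alpha+\delta$. Its null ambiguity is then at least $R_0-C\delta$. In (a) this holds for every rule, because the null classes coincide and $R_0=1-2\alpha$. In (b) it holds for every linear rule, by rotation invariance. The true ambiguity of the output is thus at least $R_0-C\delta$, where $C$ does not depend on $M$.

In contrast, the linear rule $(u,b_1,b_2)$ has $N_j=\alpha-\delta$ and ambiguity at most
$$R_0+C\delta-(M-1)\delta/2 .$$
In (a), the left side of (1) at either threshold equals $\Phi'(b_i)|\Psi''(b_i)|\ge c\delta m^2\ge\delta$. In (b), as $m\to\infty$ it converges to its value for $N(0,1)$ and $N(0,4)$ at $-2z$ or $z$, which is positive. So this rule has the required regularity. For large $M$ it beats the output by more than $\delta$.

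*Part (c).* Here
$$\eta_u(x)=\{1+e^{1/2-x_1}(1+D_u(x))\}^{-1}.$$
For independent uniform $u,u'$, the vectors $e_1,u,u'$ become orthogonal in probability as $p\to\infty$. The distance between $\eta_u$ and $\eta_{u'}$ in $L^1(N(0,I))$ therefore converges in probability to a limit. For independent standard normal $Z,Z'$, this limit is at least
$$cE|D(Z)-D(Z')|\ge cE|D(Z)|=c\int|\Psi'|\ge cM\delta .$$
For large $M$ this exceeds $9\delta$.

Each marginal law of $X$ dominates $\frac14N(0,I)$. So a single $\hat\eta$ that succeeds for both $u$ and $u'$ forces the distance to be at most $8\delta$. Hence a fixed output succeeds for only an $o(1)$ fraction of $u$.

Finally, as $m\to\infty$, all projected densities of $P^u_{-1}$ converge in $C^1$ to $\Phi'$, uniformly in $p$ and the direction. Under the null, the least ambiguity in direction $w$ is $\Phi(z)-\Phi(w_1-z)$, which is strictly decreasing in $w_1$. So optimal linear rules have $w_1\to1$ and thresholds tending to $1-z$ and $z$. At each limiting threshold $b$, the left side of (1) tends to $\Phi'(b)\Phi'(b-1)>0$. These rules are therefore $\lambda_0$-regular for an absolute $\lambda_0$. ∎
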